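# A Short Convergence Proof for Two Schwarz Methods for Monotone Nonlinear Elliptic Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give short proofs of the two convergence theorems of Cai and Dryja for finite element discretizations of strongly elliptic quasilinear equations. Their main result is that a Newton-Krylov-Schwarz iteration converges locally at a mesh independent rate, provided that the Jacobian is uniformly Lipschitz and the inner iteration reduces the error sufficiently. We obtain it, with explicit constants, from one use of the scalar mean value theorem and one use of ellipticity. The same step, together with the linear additive Schwarz estimate for generous overlap, gives their global convergence theorem for the Schwarz-Richardson iteration. The tools are classical; the contribution is the shorter derivation.

*Mathematics Subject Classification.* 65H10, 65N30, 65N55.

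*Key words and phrases.* Monotone elliptic problems, additive Schwarz preconditioner, inexact Newton method, mean value theorem.

## 1. Introduction

Cai and Dryja [1] carried the additive Schwarz theory of Dryja and Widlund [3] over to quasilinear problems. They considered a Richardson iteration preconditioned by means of the Poisson operator, and a Newton iteration with a Schwarz preconditioned inner solver. Their main result, [1, Theorem 2], concerns the second method. Its derivation passes through bounds for the Jacobian and its inverse, a Taylor remainder estimate, and an implicit error recursion in which the new iterate appears on both sides. Three other lemmas serve the first method. In this paper, we prove both theorems without using any of these six lemmas.

The local theory of inexact Newton methods goes back to Dembo, Eisenstat and Steihaug [2] and, for a bound on the relative error of the correction, to Ypma [9]. A common approach makes two nonlinear estimates, one for the linearization error and one for the length of the exact Newton correction, and then combines them. See [4, Lemmas 10–13], or the particularly short version in [5, Lemmas 1, 2 and Theorem 1].

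We need neither estimate. A step of either method has the form $u\mapsto u-PG(u)$, where $G$ is the residual. We hold the matrix $P$ fixed and apply the mean value theorem to the whole step. This replaces the nonlinear problem by a linear one at a single intermediate point, and only linear algebra remains.

These devices are not new. Freezing $P$ is familiar from the inverse function theorem [7, Theorem 9.24], and the expansion of the square in Section 2 is Zarantonello's [10]. The argument closest to Section 3 is the proof of the local contraction theorem for Newton-type methods, associated with Bock; see [6, Chapter 8]. It splits the error in the same way, using an integral of Jacobians, and assumes a norm bound for each part. Here one point replaces the integral, and the nonlinear part is bounded by testing an elliptic equation with its solution. Compared with a specialization of that argument, the saving is small. Compared with the routes of [1, 4, 5], the separate intermediate estimates disappear.

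Let $\Omega\subset\mathbb R^d$, $d=2,3$, be a bounded polygonal or polyhedral domain. Take a shape regular coarse triangulation with elements $\Omega_1,\dots,\Omega_N$ of diameter of order $H$, and a shape regular refinement of size $h$. Let $V_0\subset V_h\subset H_0^1(\Omega)$ be the corresponding continuous piecewise linear spaces. Enlarge each $\Omega_i$ to a union $\Omega_i'$ of fine elements, and put $V_i=V_h\cap H^1_0(\Omega_i')$. The overlap is uniform in the sense of [3]: $\Omega_i'$ has diameter $O(H)$ and contains the points of $\Omega$ within a fixed fraction of $H$ from $\Omega_i$. A constant is *mesh independent* if it does not depend on $h$, $H$ or $N$.

Write $a(u,v)=(\nabla u,\nabla v)_{L^2(\Omega)}$ and $\|v\|_a^2=a(v,v)$. Put $D_0v=v$, $D_iv=\partial v/\partial x_i$ for $i\geq1$, and $Dv=(D_0v,\dots,D_dv)$. Given $f\in L^2(\Omega)$, we seek $u^*\in V_h$ with

$$
b(u^*,v)=(f,v)\quad\forall v\in V_h,\qquad b(u,v)=\int_\Omega\sum_{i=0}^d a_i(x,Du)\,D_iv\,dx. \tag{1}
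$$

Throughout the paper we assume that there are $c,C>0$ such that, for all $x\in\Omega$ and $p,\eta\in\mathbb R^{d+1}$,

- **(A1)** $a_i\in C^1(\Omega\times\mathbb R^{d+1})$ for $0\le i\le d$;
- **(A2)** $|a_i(x,0)|\le C$ and $|\partial a_i(x,p)/\partial p_j|\le C$ for $0\le i,j\le d$;
- **(A3)** $\sum_{i,j=0}^d \dfrac{\partial a_i(x,p)}{\partial p_j}\,\eta_i\eta_j\ge c|\eta|^2$.

These are the assumptions of [1], except that (A2) is weaker. The version printed there also bounds the $x$-derivatives, which we do not need. It bounds $|a_i(x,p)|$ for all $p$ as well, and this must be dropped, since (A3) gives $\partial a_i/\partial p_i\ge c$.

We identify functions in $V_h$ with their coefficient vectors in the nodal basis $\phi_1,\dots,\phi_n$. Then (1) reads

$$
G(u^*)=0,\qquad G(u)_i=b(u,\phi_i)-(f,\phi_i).
$$

By (A1) and (A2) we may differentiate under the integral sign. The Jacobian $L(u)$ of $G$, which need not be symmetric, is given by

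$$
w^TL(u)z=\int_\Omega\sum_{i,j=0}^d\frac{\partial a_i}{\partial p_j}(x,Du)\,D_jz\,D_iw\,dx. \tag{2}
$$

Thus (A3) gives

$$
z^TL(u)z\ge c\|z\|_a^2\qquad\forall u,z\in V_h. \tag{3}
$$

In particular, $L(u)$ is invertible. Our only lemma is the mean value theorem in the following form; cf. [7, Theorem 5.19].

**Lemma 1.** *Let $P$ be an $n\times n$ matrix, and let $\|\cdot\|$ be the norm of an inner product $\langle\cdot,\cdot\rangle$ on $V_h$. For any $u,v\in V_h$ there is a point $\xi$ on the segment joining them such that*

$$
\|u-v-P(G(u)-G(v))\|\le\|(I-PL(\xi))(u-v)\|.
$$

*Proof.* Call the vector on the left $y$, and put $v_t=v+t(u-v)$. The mean value theorem for $t\mapsto\langle v_t-PG(v_t),y\rangle$ on $[0,1]$ gives $\|y\|^2=\langle(I-PL(\xi))(u-v),y\rangle$. Now apply the Cauchy–Schwarz inequality. ∎

## 2. The Poisson-Preconditioned Schwarz Iteration

We begin with the method whose preconditioner does not change from step to step. Let $A$ be the stiffness matrix of $a(\cdot,\cdot)$, let $R_i^T$ be the matrix of the inclusion $V_i\subset V_h$, and set

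$$
M^{-1}=\sum_{i=0}^N R_i^T(R_iAR_i^T)^{-1}R_i,\qquad \|v\|_M^2=v^TMv.
$$

Like [1], we quote the following result for the linear Poisson problem ([3]; see also [8, Chapter 3]). For the decomposition described above, $M$ is symmetric positive definite, and there are mesh independent $\mu_0,\mu_1>0$ with

$$
\mu_0\|v\|_M^2\le\|v\|_a^2\le\mu_1\|v\|_M^2\qquad\forall v\in V_h. \tag{4}
$$

**Algorithm 1 (Schwarz-Richardson).** Given $u_0\in V_h$ and $\lambda>0$, compute

$$
u_{k+1}=u_k-\lambda M^{-1}G(u_k),\qquad k=0,1,\dots.
$$

The rate is expressed through constants $\delta_0,\delta_1>0$ such that

$$
z^TL(u)z\ge\delta_0\|z\|_M^2,\qquad \|M^{-1}L(u)z\|_M^2\le\delta_1\|z\|_M^2\qquad\forall u,z\in V_h. \tag{5}
$$

In [1], these constants are defined by the same inequalities with $G(u+z)-G(u)$ in place of $L(u)z$. Any such pair satisfies (5): replace $z$ by $tz$, divide by $t^2$, and let $t\to0$. The next statement therefore contains [1, Theorem 1].

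**Theorem 1.** *Under (A1)–(A3) and with uniform overlap, problem (1) has a unique solution, and (5) holds for some mesh independent pair $\delta_0,\delta_1$. For any pair satisfying (5), any $0<\lambda<2\delta_0/\delta_1$ and any $u_0$, Algorithm 1 satisfies*

$$
\|u_k-u^*\|_a\le(\mu_1/\mu_0)^{1/2}\rho^k\|u_0-u^*\|_a,\qquad \rho^2=1-2\lambda\delta_0+\lambda^2\delta_1<1.
$$

*The smallest value, $\rho^2=1-\delta_0^2/\delta_1$, is attained at $\lambda=\delta_0/\delta_1$.*

*Proof.* By (3) and (4), we can take $\delta_0=c\mu_0$. By (2), (A2) and the Poincaré inequality, $|w^TL(u)z|\le\beta\|w\|_a\|z\|_a$, where $\beta$ depends only on $C$ and $\Omega$. For $w=M^{-1}L(u)z$, this gives

$$
\|w\|_M^2=w^TL(u)z\le\beta\mu_1\|w\|_M\|z\|_M,
$$

so we can take $\delta_1=(\beta\mu_1)^2$.

For any pair satisfying (5), and all $\xi,z\in V_h$,

$$
\|(I-\lambda M^{-1}L(\xi))z\|_M^2=\|z\|_M^2-2\lambda z^TL(\xi)z+\lambda^2\|M^{-1}L(\xi)z\|_M^2\le\rho^2\|z\|_M^2.
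$$

By Lemma 1 with $P=\lambda M^{-1}$, the map $u\mapsto u-\lambda M^{-1}G(u)$ is a contraction with factor $\rho$ in $\|\cdot\|_M$. Its unique fixed point is the unique zero $u^*$ of $G$, and $\|u_k-u^*\|_M\le\rho^k\|u_0-u^*\|_M$. The stated estimate follows from (4). Minimizing the quadratic $\rho^2$ in $\lambda$ gives the last assertion. ∎

The proof also works with $M=A$ and $\mu_0=\mu_1=1$. Hence the existence and uniqueness of $u^*$, which is all that Theorem 2 takes from this section, does not depend on (4).

## 3. The Newton-Krylov-Schwarz Iteration

We turn to the main result. The Newton equation $L(u_k)s=-G(u_k)$ is now solved approximately by an inner iteration, started from zero and preconditioned by

$$
M_{AS}^{-1}(u_k)=\sum_{i=0}^NR_i^T\big(R_iL(u_k)R_i^T\big)^{-1}R_i.
$$

The local matrices are invertible by (3). If $F_k$ is the error propagation matrix of the inner iteration, the computed correction is $(I-F_k)s$. For instance, $l$ Richardson steps with parameter $\tau_k$ give $F_k=(I-\tau_kM_{AS}^{-1}(u_k)L(u_k))^l$.

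**Algorithm 2 (Newton-Krylov-Schwarz).** Given $u_0\in V_h$, compute

$$
u_{k+1}=u_k-(I-F_k)L(u_k)^{-1}G(u_k),\qquad k=0,1,\dots.
$$

This is Algorithm 2 of [1], solved for $u_{k+1}$. We keep the two hypotheses made there. The first bounds the inner iteration in the operator norm induced by $\|\cdot\|_a$:

$$
\|F_k\|_a\le\rho_k<1. \tag{6}
$$

The second is that $L$ is Lipschitz with a mesh independent constant $\gamma>0$, the matrices being measured from the energy norm $\|\cdot\|_A=\|\cdot\|_a$ to its dual $\|\cdot\|_{A^{-1}}$:

$$
|w^T(L(u)-L(v))z|\le\gamma\|u-v\|_a\|z\|_a\|w\|_a\qquad\forall u,v,w,z\in V_h. \tag{7}
$$

**Theorem 2.** *Assume (A1)–(A3), (6) and (7). For any $u_0$, the errors $e_k=u^*-u_k$ of Algorithm 2 satisfy*

$$
\|e_{k+1}\|_a\le\Big(\rho_k+\frac{2\gamma}{c}\|e_k\|_a\Big)\|e_k\|_a. \tag{8}
$$

*Consequently, fix any $0<c_2<\rho<1$ and put $c_1=c(\rho-c_2)/(2\gamma)$. If $\|e_0\|_a\le c_1$ and $\rho_k\le c_2$ for all $k$, then*

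$$
\|e_k\|_a\le\rho^k\|e_0\|_a. \tag{9}
$$

*If also $\rho_k\le K\|e_k\|_a$ for a fixed $K$, then the convergence is quadratic:*

$$
\|e_{k+1}\|_a\le(K+2\gamma/c)\,\|e_k\|_a^2. \tag{10}
$$

*The constants $c_1$, $c_2$, $\rho$ and $K+2\gamma/c$ are mesh independent.*

*Proof.* Put $P=(I-F_k)L(u_k)^{-1}$, so that $e_{k+1}=e_k-P(G(u^*)-G(u_k))$. Lemma 1 gives a point $\xi$ with $\|u_k-\xi\|_a\le\|e_k\|_a$ and

$$
\|e_{k+1}\|_a\le\|(I-PL(\xi))e_k\|_a=\|F_ke_k+(I-F_k)w\|_a\le\rho_k\|e_k\|_a+2\|w\|_a,
$$

where $w=e_k-L(u_k)^{-1}L(\xi)e_k$. By (3) and (7),

$$
c\|w\|_a^2\le w^TL(u_k)w=w^T(L(u_k)-L(\xi))e_k\le\gamma\|e_k\|_a^2\|w\|_a.
$$

This proves (8), and hence (10). If $\|e_k\|_a\le c_1$ and $\rho_k\le c_2$, the factor in parentheses in (8) is at most $\rho$. Then $\|e_{k+1}\|_a\le\rho\|e_k\|_a\le c_1$, and (9) follows by induction. ∎

Estimates (9) and (10) are the two assertions of [1, Theorem 2]. There $c_2$ must be sufficiently small, and the quadratic estimate carries an additional smallness condition on $\rho_k$. Because (8) is explicit, no term has to be absorbed into the left side. Every $c_2<1$ is therefore admissible, as in the general theory [9].

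**Remark 1.** The matrix $F_k$ may depend on $u_k$ and on the right-hand side in any way, since $P$ is never differentiated. In particular, the inner solver need not be linear. Suppose that, for the exact correction $s\ne0$, it returns $\tilde s$ with $\|s-\tilde s\|_a\le\rho_k\|s\|_a$. Following [5, Lemma 3], define $F_kv=a(v,s)(s-\tilde s)/\|s\|_a^2$. Then $\tilde s=(I-F_k)s$ and $\|F_k\|_a\le\rho_k$.

**Remark 2.** Here, as in [1], conditions (6) and (7) are hypotheses, and we do not claim that they follow from (A1)–(A3). They do hold for some nonlinear problems. Take $a_i=p_i$ for $i\ge1$ and $a_0=2p_0+\sin p_0$. The left side of (7) is then at most $\int_\Omega|u-v||z||w|\,dx$, so (7) follows from the embedding $H_0^1(\Omega)\subset L^3(\Omega)$.

In this example, and whenever $L=L(u_k)$ is symmetric, we have $cA\le L\le\beta A$ and hence $cM\le M_{AS}\le\beta M$. By (4), the spectrum of $M_{AS}^{-1}L$ lies in $[c\mu_0/\beta,\ \beta\mu_1/c]$. This matrix is self-adjoint in the inner product defined by $L$, so $l$ Richardson steps with $\tau_k=c/(\beta\mu_1)$ give

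$$
\|F_k\|_a\le\Big(\frac\beta c\Big)^{1/2}\Big(1-\frac{c^2\mu_0}{\beta^2\mu_1}\Big)^l.
$$

In the symmetric case, a mesh independent number of inner steps thus achieves $\rho_k\le c_2$.
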